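# Memory Elimination for Cooperation with Imprecise Sensors in Standby Hybrid Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-competitive differential game logic treats cooperating players as one central controller. This paper determines when such cooperation can be carried out by players who do not communicate and whose sensors and actuators have small worst-case errors. The setting is a *standby game*. An adversary moves the state through a compact polyhedron or manifold, unaffected by the players. Each player measures the whole state, and together they must keep a safe combination of fallback actions ready forever.

The main theorem eliminates memory. If the state cannot move far between observations and the errors are small, every safe strategy can be replaced by one that remembers only the homotopy class of the observed trajectory. This costs a factor 6 in precision, for any state space, goal and number of players. Cooperation is then possible exactly if the universal cover carries a uniformly continuous mixed strategy profile that is surely safe with a margin. If the fundamental group is finite and no such profile exists, every strategy fails within polynomially many rounds in the inverse error. For simply connected semialgebraic state spaces, a single proof rule is sound and relatively complete. The problem is undecidable already for two players with finitely many actions.

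## 1 Introduction

Two aircraft avoiding each other are the standard example of a cyber-physical system with more than one decision maker. Differential game logic dGL [20] can verify such a system under the assumption that the aircraft are adversaries. Semi-competitive differential game logic dGL$_{sc}$ of Butte and Platzer [5] drops that assumption and lets the players cooperate whenever both can reach their goals. Its motivation is that aircraft are steered independently, and that good intentions alone do not prevent misunderstandings.

The games of dGL$_{sc}$ are sequential and have perfect information. As a result, two players can win together exactly if a single player holding all controls can. Independently steered systems are in a weaker position. Each decides on its own measurement, and near a decision boundary they may select halves of different plans. Better sensors make this region thinner without removing it.

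A single controller overcomes such difficulties with memory, for example by hysteresis. Several controllers can try the same. They can agree on a plan at the start, synchronize their clocks, record everything they observe, and adapt the plan gradually. Whether this can replace communication is a question about all strategies on unbounded sequences of real observations.

This paper answers the question for *standby games*, in which the state is moved by the environment, every player measures it with error at most $\varepsilon$, and the players must always hold compatible fallback actions.

1. **Memory elimination (Theorem 1).** Any strategy that is safe forever yields a memoryless strategy on the universal cover of the state space. The converse holds if observations are frequent enough to follow the state around holes. This gives an exact criterion for cooperation. On simply connected spaces, clocks, memory and an exactly known initial state do not enlarge the class of games that can be won.
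2. **A polynomial gap (Theorem 2).** If the fundamental group is finite, surviving $C\varepsilon^{-c}$ rounds already yields such a memoryless strategy. The constants do not depend on the goal.
3. **A complete proof rule (Theorem 3).** For simply connected semialgebraic state spaces, cooperation always has a finite certificate that is checked by one dGL formula.

The results apply to collision avoidance in space. In the running example, two drones have a joint evasive maneuver in every state. Without communication they can stay coordinated for $\Theta(1/\varepsilon)$ rounds and no longer.

Section 2 discusses related work and Section 3 recalls the background. Section 4 defines standby games. Section 5 presents the main theorems and compares them with dGL$_{sc}$. Section 6 gives the proof rule. Full proofs are in the appendix.

## 2 Related Work

The logic dGL$_{sc}$ [5] and its three-player successor [6] reduce to dGL by merging the members of a coalition into one player. Imperfect sensing appears in the belief logic of Martins et al. [17]. Narkawicz and Muñoz [19] prove that certain aircraft resolution algorithms are implicitly coordinated. These works do not characterize what separate controllers with arbitrary memory can achieve.

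That small uncertainty obstructs discrete decisions and agreement is known from Buridan's principle [16], coordinated attack [13] and global games [8]. Bubeck and Budzinski [4] meet a topological obstruction for two non-communicating bandit players who estimate a fixed parameter. Herlihy and Shavit [14] characterize wait-free tasks topologically. Wrochna [22] relates homomorphisms from refined graphs to continuous maps of box complexes. Lemma 1 below is an elementary statement of the same kind, and Theorem 4 adapts the reduction of Gafni and Koutsoupias [11]. The contribution of this paper is the treatment of a moving state and unbounded memory in Theorems 1 and 2.

In hybrid control, memory removes topological obstructions for a single controller [21]. Mayhew et al. [18] use it to lift trajectories to a covering space, which is the easy direction of Theorem 1. The hard direction says that non-communicating players can do no better than such lifting.

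The proofs borrow several tools. Idempotent ultrafilters were applied to Lipschitz functions in the supremum norm by Gowers [12]. The absorption step below is Mal'cev's observation that a reflexive compatible relation on a group is transitive. Homotopies of bounded width are due to Calder and Siegel [7]. The bound on the total influence of a Lipschitz function on a cube is the starting point of Austin's junta theorem [1].

## 3 Preliminaries

The dGL formula $\langle\alpha\rangle P$ says that Angel can achieve $P$ in the hybrid game $\alpha$ against Demon, and $[\alpha]P$ says the same for Demon. The calculus of dGL is sound, and complete relative to any differentially expressive logic [20]. In dGL$_{sc}$, the modalities carry a goal for each player. By [5, Cor. 2],

$$\langle\alpha\rangle(P,Q)\land[\alpha](P,Q)\quad\text{is equivalent to}\quad\langle\alpha^{-d}\rangle(P\land Q),\tag{1}$$

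where $\alpha^{-d}$ gives all controls to Angel.

A *state space* is a compact geodesic metric space $(X,\operatorname{dist})$ that is bi-Lipschitz homeomorphic to a polyhedron of dimension $d\ge1$. Compact connected polyhedra and Riemannian manifolds with their path metrics are examples.

Let $\pi:\tilde X\to X$ be the universal cover with the lifted path metric. It is geodesic and simply connected, and $\pi$ is 1-Lipschitz. A point of $\tilde X$ is a state together with a homotopy class of paths leading to it from a base point $x_0$. The trivial path gives $\tilde x_0$. Fix $\rho>0$ such that distinct preimages of any point are more than $2\rho$ apart. If $X$ is simply connected, then $\tilde X=X$ and $\rho=\infty$.

## 4 Standby Games

### 4.1 Independent Steering

A standby game models safety controllers that watch a system steered by someone else, such as a pilot. It has the shape

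$$(\mathit{drift};\ \mathit{sense};\ \mathit{decide})^*;\ \mathit{maneuver}.$$

The environment controls the drift, the errors and the number of repetitions. In every round the players choose their fallback actions simultaneously. Only the last choice is executed, so actions cannot serve as signals. Since any round may be the last, every choice has to be safe.

Player $i$ has a goal $P_i(x,a)$, for example $[\mathit{maneuver}]\,\mathit{safe}_i$. Cooperation asks for $P\equiv P_1\land\dots\land P_n$. For two players who choose in turn with perfect information, (1) says that cooperation succeeds exactly if

$$\forall x{\in}X\ \exists a{\in}A\ P(x,a).\tag{2}$$

### 4.2 Semantics

**Definition 1 (Standby game).** A *standby game* consists of a state space $X$, an initial state $x_0$, a step bound $v>0$, nonempty compact action sets $A_1,\dots,A_n\subseteq\mathbb R^m$, and an arbitrary goal $G\subseteq X\times A$, where $A=\prod_iA_i$.

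**Definition 2 (Robust winning).** A *strategy* $\sigma$ gives each player a function $\sigma_i$ from nonempty finite sequences in $X$ to $A_i$. An *$\varepsilon$-play* consists of states $x_t\in X$, observations $y_{i,t}\in X$ and actions $a_{i,t}\in A_i$, for $t\ge1$, with

$$\operatorname{dist}(x_{t-1},x_t)\le v,\qquad \operatorname{dist}(y_{i,t},x_t)\le\varepsilon,\qquad |a_{i,t}-\sigma_i(y_{i,1},\dots,y_{i,t})|\le\varepsilon .$$

The strategy is *$\varepsilon$-safe for $N$ rounds* if $(x_t,a_t)\in G$ for all $t\le N$ in every $\varepsilon$-play. It is *$\varepsilon$-safe* if this holds for all $N$. The game is *robustly winnable* if an $\varepsilon$-safe strategy exists for some $\varepsilon>0$.

Strategies need not be continuous, measurable or computable. They may use the round number and the exact initial state.

*Example 1.* Two drones approach each other along the line of sight $x\in S^2$, and $v\le1$. Each holds an evasive acceleration $a_i$ in the closed unit ball of $\mathbb R^3$. Only the component $a_i^\perp$ orthogonal to $x$ creates lateral separation, and neither drone can create enough alone:

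$$G=\{(x,a_1,a_2): |a_1^\perp-a_2^\perp|>3/2\}.$$

Formula (2) holds, since the drones can take opposite unit vectors orthogonal to $x$. In the plane, the convention that both veer right wins robustly. In space, the drones could agree on a direction at the start and carry it along as the line of sight turns. Section 5 shows that this eventually fails, as does every other strategy.

### 4.3 Rules and Contracts

Two kinds of witnesses for cooperation refer only to the cover.

**Definition 3 (Rule).** A *rule* is a tuple of maps $\kappa_i:\tilde X\to A_i$. It is *$\eta$-safe* if $(\pi x,a)\in G$ for all $x,y_1,\dots,y_n\in\tilde X$ and $a\in A$ such that $\operatorname{dist}(y_i,x)\le\eta$ and $|a_i-\kappa_i(y_i)|\le\eta$ for all $i$.

**Definition 4 (Contract).** A *contract* consists of finite sets $B_i\subseteq A_i$, uniformly continuous maps $\mu_i$ from $\tilde X$ to the probability distributions on $B_i$, and a margin $\delta>0$. It must satisfy $(\pi x,a)\in G$ whenever each $a_i\in A_i$ is within $\delta$ of the support of $\mu_i(x)$.

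A contract leaves each player several actions, all combinations of which are safe. The weights only express that these permissions change gradually.

**Lemma 1 (Purification).** *A contract exists iff an $\eta$-safe rule exists for some $\eta>0$.*

*Example 2.* Let $X=A_1=A_2$ be the unit circle in $\mathbb C$. Both players must point within $30^\circ$ of the same square root of $x$. On $\tilde X=\mathbb R$, the rule $\theta\mapsto e^{\mathrm i\theta/2}$ is $\eta$-safe for small $\eta$. A safe strategy that uses only the current observation would select a continuous square root on $X$, which does not exist. So the cover cannot be replaced by $X$.

## 5 Memory Elimination and Relation to dGL$_{sc}$

The main result says that Example 2 shows the only lasting use of memory.

**Theorem 1 (Memory Elimination).** *For every standby game:*

*(a) If there is an $\varepsilon$-safe strategy, there is an $\eta$-safe rule for $\eta=\min(\varepsilon/6,v)$.*

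*(b) If there is an $\eta$-safe rule and $v+2\eta\le\rho$, there is an $\eta$-safe strategy, in which each player applies the rule to the endpoint of the lift of her observations.*

*In particular, if $v<\rho$, the game is robustly winnable iff it has a contract.*

To prove (a), one would like to choose a history leading to each point of $\tilde X$, with close histories for close points, and to evaluate the strategy on it. Such a choice is called a combing, and it does not exist in general. Even if histories are compared up to their timing, a combing forces the fundamental group to have a solvable word problem [3]. The next lemma shows that a combing by *ultrafilters* of histories always exists.

Fix $\eta>0$. A *word* is a nonempty finite sequence in $\tilde X$, taken modulo immediate repetition of letters. A *walk* is a word whose consecutive letters are at distance at most $\eta$. Write $a\sim_kb$ if the words $a,b$ have representatives of equal length that are pointwise within $k\eta$. For a set $H$ of words, let $N_k(H)=\{b: a\sim_kb\text{ for some }a\in H\}$. For ultrafilters $p,q$ on the set of words, write

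$$p\approx_kq\quad\text{iff}\quad N_k(H)\in q\text{ for every }H\in p .$$

**Lemma 2 (Ultrafilter Combing).** *There are ultrafilters $p_y$ for $y\in\tilde X$ such that $p_y$ contains the set of walks from $\tilde x_0$ to $y$, and $p_y\approx_6p_{y'}$ whenever $\operatorname{dist}(y,y')\le\eta$.*

The proof sorts loops by the number of small deformations needed to contract them. At each level, a minimal idempotent absorbs all loops of that level, with an error of one step. The idempotents of neighboring points are then interleaved so that each absorbs the other. Errors in different parts of a word do not add up, which keeps the constant independent of the number of levels.

This argument gives no bound on when a strategy fails. A second, probabilistic argument does.

**Theorem 2 (Polynomial Gap).** *Let $X$ have finite fundamental group and let $c=d(2d+m+1)$, where $m$ may be replaced by $0$ if all $A_i$ are finite. There is a constant $C$, depending only on $X,x_0,v$ and the $A_i$, with the following property. For every goal and every $\varepsilon\in(0,1]$, if some strategy is $\varepsilon$-safe for $C\varepsilon^{-c}$ rounds, then there is an $(\varepsilon/C)$-safe rule.*

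Here the discontinuities of a family of histories are hidden among many random decoy loops. A Lipschitz function of the history can be sensitive to only a few of them.

*Example 3.* In Example 1, safe actions satisfy $\langle a_1^\perp,a_2^\perp\rangle<-1/8$. In a contract, the mean of $a_1^\perp$ under $\mu_1(x)$ would therefore be a continuous nonvanishing tangent field on $S^2$. The hairy ball theorem excludes this. By Theorem 1, the game is not robustly winnable, although (2) holds.

For this game the exact order of the horizon can be determined. It shows that the bound in Theorem 2 has to grow at least linearly in $1/\varepsilon$.

**Proposition 1 (Horizon of the Drones).** *In Example 1, the largest number of rounds for which some strategy is $\varepsilon$-safe is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$.*

Butte and Platzer suggest studying players who have to agree actively on cooperating [5]. In standby games without a contract, one agreement is never enough. Let a *protocol* be a strategy in which the players may also exchange messages in each round, between sensing and deciding.

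**Corollary 1 (Communication).** *Consider a standby game.*

*(a) If it has no contract, every finite play of an $\varepsilon$-safe protocol has a continuation in which another message is sent. If the fundamental group is finite, a continuation of $O(\varepsilon^{-c})$ rounds suffices.*

*(b) If every $x$ has an $a$ with $(x,a)$ in the interior of $G$ in $X\times A$, then for small $\varepsilon$ there is an $\varepsilon$-safe protocol in which one player broadcasts one of $d+1$ symbols per round.*

Part (b) is the familiar coloring argument for consistent rounding [10]. Thus the verdict (2) of dGL$_{sc}$, if it holds with a margin, is realized by players who keep communicating. Players who eventually fall silent need a contract.

## 6 Proof Rule

In this section, $X$ and the $A_i$ are compact sets defined in first-order real arithmetic, $X$ is simply connected, and distances are Euclidean. The goal is defined by a dGL formula $P(x,a)$.

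A *table* is a finite list of states and joint actions with real algebraic coordinates. It defines $\kappa_i(y)$ as player $i$'s action at the first listed state nearest to $y$. This function is first-order definable. For a table $\kappa$ and a rational $\varepsilon>0$, the proof rule is

$$\text{coop}\quad\frac{x\in X\land\bigwedge_i\big(y_i\in X\land a_i\in A_i\land|y_i-x|\le\varepsilon\land|a_i-\kappa_i(y_i)|\le\varepsilon\big)\to P(x,a)}{\text{the standby game is robustly winnable}}$$

Its premise is a dGL formula that mentions neither histories nor the step bound $v$.

**Theorem 3 (Soundness and Completeness).** *Under the assumptions of this section, a game is robustly winnable iff some instance of* coop *has a valid premise. Hence* coop *and the dGL calculus are sound, and complete for robust winnability relative to any differentially expressive logic. If $P$ is first-order, robust winnability is semi-decidable.*

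For first-order goals, (2) is decidable by Tarski's theorem. Independent steering loses this property.

**Theorem 4 (Undecidability).** *There are finite sets $A_1,A_2$ for which robust winnability is undecidable on $X=[0,1]^2$, even for goals in linear real arithmetic that satisfy (2).*

## 7 Conclusion

This paper characterizes when independently sensing players can cooperate in standby games with sufficiently frequent observations. The only useful memory is the homotopy class of the trajectory, and cooperation amounts to a contract on the universal cover. For finite fundamental groups, the absence of a contract shows within polynomially many rounds. For simply connected semialgebraic spaces, one proof rule captures all robustly winnable games.

The results do not cover players whose actions move the state and can serve as signals, or players who measure different parts of the state. The optimal exponent in Theorem 2 and a complete proof rule for infinite fundamental groups also remain open.

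## A Appendix

*Rounding* a map into $A_i$ to accuracy $\delta$ means replacing each value by a point within $\delta$ from a fixed finite subset $B_i\subseteq A_i$. The rounded map is marked with a prime. The distance to the empty set is $\infty$. A bar denotes reversal of a walk or path.

### A.1 Proof of Lemma 1

Given a contract, let $\kappa_i(y)$ be a most probable action of $\mu_i(y)$. Its probability is at least $1/|B_i|$. By uniform continuity, there is $\eta\in(0,\delta]$ such that it lies in the support of $\mu_i(x)$ whenever $\operatorname{dist}(x,y)\le\eta$. So $\kappa$ is $\eta$-safe.

Conversely, round an $\eta$-safe rule to accuracy $\eta/2$. For $b\in B_i$ put

$$w_{i,b}(x)=\max\big(0,\ \eta-\operatorname{dist}(x,\{y:\kappa_i'(y)=b\})\big).$$

These weights are 1-Lipschitz, and for each $i$ and $x$ their maximum is $\eta$. Normalizing them gives uniformly continuous maps $\mu_i$. Each action in the support of $\mu_i(x)$ is within $\eta/2$ of $\kappa_i(y)$ for some $y$ within $\eta$ of $x$. So the $\mu_i$ form a contract with margin $\eta/2$. ∎

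### A.2 Proof of Lemma 2

**Step 1: Words and ultrafilters.** The words form a semigroup $W$ under concatenation. If $a\sim_ka'$ and $b\sim_kb'$, then $ab\sim_ka'b'$.

Two representatives of a word differ only in how often each letter is repeated. Repeating a letter together with its partner preserves pointwise closeness. This gives the following alignment property:

> (Al) If $a\sim_{k_i}b_i$ for finitely many $i$, then $a$ and all $b_i$ have representatives of one common length such that each $b_i$ is pointwise within $k_i\eta$ of $a$.

In particular, $a\sim_kb\sim_lc$ implies $a\sim_{k+l}c$.

Let $\beta W$ be the compact space of ultrafilters on $W$, with words identified with principal ultrafilters. Write $a^{-1}H=\{b:ab\in H\}$ and define

$$H\in pq\iff\{a:a^{-1}H\in q\}\in p .$$

This makes $\beta W$ a compact right topological semigroup, in which $H\in p$ and $H'\in q$ imply $HH'\in pq$. For a subsemigroup $S$ of $W$, the ultrafilters containing $S$ form a closed subsemigroup $\beta S$. The following standard fact on minimal idempotents is used [15, Chs. 1 and 2]:

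> (Id) For every idempotent $f$ of a compact Hausdorff right topological semigroup $B$, there is an idempotent $e\in B$ with $ef=fe=e$ such that $eBe$ is a group with identity $e$.

The relations $\approx_k$ are reflexive and closed, and $p\approx_kq\approx_lr$ implies $p\approx_{k+l}r$. They are compatible with products:

$$p\approx_kp'\ \text{ and }\ q\approx_kq'\quad\Longrightarrow\quad pq\approx_kp'q'.\tag{3}$$

Indeed, let $H\in pq$ and $H'=\{a:a^{-1}H\in q\}\in p$. If $a'\sim_ka\in H'$, then $a'^{-1}N_k(H)\supseteq N_k(a^{-1}H)\in q'$. Since $N_k(H')\in p'$, it follows that $N_k(H)\in p'q'$.

Finally, suppose every word of a set $S$ is $\sim_k$ to some word of a set $S'$. Pushing forward along a choice of such words shows that every ultrafilter containing $S$ is $\approx_k$ to one containing $S'$.

**Step 2: Contracting loops.** A *loop at $y$* is a walk from $y$ to $y$. The one-letter word $y$ is an identity for these. Let $\Omega_k(y)$ consist of the loops $\ell$ for which there is a chain

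$$\ell=\ell_k\sim_1\ell_{k-1}\sim_1\dots\sim_1\ell_0=y$$

of loops at $y$. These sets are monoids and increase with $k$.

Every loop $\ell$ at $y$ lies in some $\Omega_k(y)$. To see this, join its letters by geodesics and contract the resulting curve in $\tilde X$ with fixed endpoints. Sample the homotopy on a fine grid that includes the letters of $\ell$. The rows form a chain, and the first row is $\sim_1\ell$.

Fix a finite set $Y\ni\tilde x_0$ in which any two points are joined by a walk inside $Y$. There is $R\ge1$ such that

$$\text{for all }y\in Y,\text{ every loop at }y\text{ inside }Y\text{ lies in }\Omega_R(y).\tag{4}$$

For a given $y$, choose walks $\tau_z$ inside $Y$ from $y$ to each $z$, with $\tau_y=y$. In a loop $z_0\cdots z_s$, replace every letter $z$ by $\bar\tau_z\tau_z$. All these detours can be grown simultaneously, in a number of $\sim_1$ steps independent of the loop. The result is a product of loops $\tau_{z_j}\bar\tau_{z_{j+1}}$ from a fixed finite set, which lies in one monoid $\Omega_k(y)$. As $Y$ is finite, (4) follows.

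**Step 3: Levels.** Put $J=2R$. For $y\in Y$, define increasing monoids $S_0(y),\dots,S_J(y)$:

- For $k\le R$, let $S_k(y)=\Omega_k(y)$.
- For $0\le j\le R$, let $S_{R+j}(y)$ consist of the loops at $y$ that are products of words from $\Omega_R(y)\cup\bigcup_{z\in Y}\Omega_j(z)$.

The two definitions of $S_R(y)$ agree by (4). Call a walk *allowed* if it is a product of words from $\bigcup_{z\in Y}\Omega_R(z)$. Walks inside $Y$ are allowed, and $S_J(y)$ is the set of all allowed loops at $y$. The levels have two properties.

> (S1) For $k\ge1$, every word of $S_k(y)$ is $\sim_1$ to a word of $S_{k-1}(y)$.
>
> (S2) If $y,y'\in Y$ and $\operatorname{dist}(y,y')\le\eta$, every word of $S_k(y')$ is $\sim_2$ to a word of $S_k(y)$.

For $k\le R$, (S1) holds by definition. For $k=R+j$, replace each factor from $\Omega_j(z)$ by a neighboring one from $\Omega_{j-1}(z)$.

For (S2), first let $k\le R$ and $\ell\in\Omega_k(y')$. Then $\ell\sim_1y\ell y$. Moreover $y\ell y\in\Omega_{k+1}(y)$, because $yy'y\sim_1y$. One more step leads into $\Omega_k(y)$. Now let $k>R$ and $\ell\in S_k(y')$. Replace each factor $a\in\Omega_R(y')$ of $\ell$ by $y'a'y'$, where $a\sim_2a'\in\Omega_R(y)$. Then add the letter $y$ at both ends. The result lies in $S_k(y)$ and is $\sim_2y'\ell y'=\ell$.

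By Step 1, both properties carry over to ultrafilters.

**Step 4: Absorption.** Let $e_0^y=y$. By (Id), choose idempotents $e_k^y\in\beta S_k(y)$ such that $e_k^ye_{k-1}^y=e_k^y$ and $e_k^y\,\beta S_k(y)\,e_k^y$ is a group. Then

$$e_k^y\,p\,e_k^y\approx_1e_k^y\qquad\text{for all }p\in\beta S_k(y).\tag{5}$$

To prove this, write $e=e_k^y$. By (S1), there is a chain $p=q_k\approx_1\dots\approx_1q_0=y$ in $\beta S_k(y)$. The group elements $g_j=eq_je$ satisfy $g_j\approx_1g_{j-1}$ and $g_0=e$. If $g_{j-1}\approx_1e$, then (3) gives

$$g_j=g_j\cdot g_{j-1}^{-1}\cdot g_{j-1}\ \approx_1\ g_{j-1}\cdot g_{j-1}^{-1}\cdot e=e .$$

So (5) follows by induction.

Let $E=e_J^{\tilde x_0}$, choose walks $\gamma_y$ inside $Y$ from $\tilde x_0$ to $y$, and put

$$p_y=E\,\gamma_y\,e_J^y .$$

For every ultrafilter $q$ containing the set of allowed walks from $\tilde x_0$ to $y$,

$$E\,q\,e_J^y\approx_1p_y.\tag{6}$$

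Indeed, $g=e_J^y(\bar\gamma_yE\gamma_y)e_J^y$ lies in the group of $e_J^y$. So $r=g^{-1}\bar\gamma_y$ satisfies $rp_y=e_J^y$. Also $qr\in\beta S_J(\tilde x_0)$ and $Ep_y=p_y$. By (5),

$$Eqe_J^y=(E\,qr\,E)\,p_y\approx_1Ep_y=p_y.$$

**Step 5: Interleaving.** Let $y,y'\in Y$ with $\operatorname{dist}(y,y')\le\eta$. Write $e_k=e_k^y$ and $f_k=e_k^{y'}$. By (S1) and (S2), for $1\le k\le J$ there are

$$a_k\in\beta S_k(y)\ \text{ with }\ f_k\approx_2a_k,\qquad b_k\in\beta S_{k-1}(y')\ \text{ with }\ e_k\approx_3b_k .$$

The relations $\approx_k$ are symmetric: if $p\approx_kq$ and $H\in q$, then $W\setminus N_k(H)\notin p$, because its neighborhood misses $H$. Using (3), (5), $e_ke_{k-1}=e_k$ and $f_kf_{k-1}=f_k$,

$$\begin{aligned}
e_J&=e_Je_{J-1}\cdots e_1\\
&\approx_1(e_Ja_Je_J)(e_{J-1}a_{J-1}e_{J-1})\cdots(e_1a_1e_1)\\
&=e_J\,(a_Je_J)(a_{J-1}e_{J-1})\cdots(a_1e_1)\\
&\approx_3b_J\,(f_Jb_J)(f_{J-1}b_{J-1})\cdots(f_1b_1)\\
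&=b_Jf_J\,(f_{J-1}b_Jf_{J-1})(f_{J-2}b_{J-1}f_{J-2})\cdots(f_0b_1f_0)\\
&\approx_1b_Jf_Jf_{J-1}\cdots f_0=b_Jf_J .
\end{aligned}$$

Hence $p_y\approx_5E(\gamma_yb_J)f_J$. The ultrafilter $\gamma_yb_J$ contains the set of allowed walks from $\tilde x_0$ to $y'$. So (6) gives $p_y\approx_6p_{y'}$.

**Step 6: Compactness.** Every finite subset of $\tilde X$ is contained in a set $Y$ as above. The conditions of the lemma are closed in $(\beta W)^{\tilde X}$, and any finitely many of them can be satisfied. Tychonoff's theorem completes the proof. ∎

### A.3 Proof of Theorem 1

(a) Round an $\varepsilon$-safe strategy $\sigma$ to accuracy $\varepsilon/2$.

The dependence on the clock is removed first. For a sequence $w=w_1\cdots w_k$ in $\tilde X$ and times $0=t_0<t_1<\dots<t_k$, let $w[t]$ be the sequence that equals $\pi w_j$ in rounds $t_{j-1}+1,\dots,t_j$. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$ and put

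$$\sigma_i^*(w)=\lim_{t_1\to\mathcal U}\cdots\lim_{t_k\to\mathcal U}\sigma_i'(w[t])\in B_i .$$

If $w_j=w_{j+1}$, then $w[t]$ does not depend on $t_j$. So $\sigma_i^*$ is well defined on words. Since the $B_i$ are finite, finitely many such limits for sequences of the same length are attained at a common tuple $t$.

Take the ultrafilters of Lemma 2 for $\eta=\min(\varepsilon/6,v)$. Let $\kappa_i(y)$ be the unique $b\in B_i$ with $\{w:\sigma_i^*(w)=b\}\in p_y$.

Let $\operatorname{dist}(y_i,x)\le\eta$ and $|a_i-\kappa_i(y_i)|\le\eta$ for all $i$. The set $H_i=\{w:\sigma_i^*(w)=\kappa_i(y_i)\}$ belongs to $p_{y_i}$, so $N_6(H_i)\in p_x$. Hence some walk $w$ from $\tilde x_0$ to $x$ lies in all $N_6(H_i)$. Choose $w^i\in H_i$ with $w\sim_6w^i$, and align these words by (Al). Choose $t$ such that $\sigma_i'(w^i[t])=\kappa_i(y_i)$ for all $i$.

The states $w[t]$ start at $x_0$ and have steps at most $\eta\le v$. The observations $w^i[t]$ are within $6\eta\le\varepsilon$ of them. The action $a_i$ is within $\eta+\varepsilon/2\le\varepsilon$ of $\sigma_i(w^i[t])$. So $(\pi x,a)$ occurs in an $\varepsilon$-play and lies in $G$.

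(b) Lift geodesics between consecutive true states to obtain points $\tilde x_t$ with steps at most $v$. Each player starts with $\tilde y_0=\tilde x_0$. She lets $\tilde y_t$ be the preimage of her observation within $\rho$ of $\tilde y_{t-1}$, and plays $\kappa_i(\tilde y_t)$. There is at most one such preimage.

Assume $\operatorname{dist}(\tilde y_{t-1},\tilde x_{t-1})\le\eta$. The next observation has a preimage within $\eta$ of $\tilde x_t$. This point is within $v+2\eta\le\rho$ of $\tilde y_{t-1}$, so it is $\tilde y_t$. By induction the strategy is $\eta$-safe.

The last claim follows from (a), (b) and Lemma 1, since a rule stays safe when $\eta$ decreases. ∎

### A.4 Proof of Theorem 2

If the fundamental group is finite, $\tilde X$ is a state space, and goals and strategies pull back to it. So assume that $X$ is simply connected. A bi-Lipschitz change of metric only affects constants, so let $X$ be a polyhedron with the Euclidean distance.

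A *path of duration $D\in\mathbb N$* is any map $(0,D]\to X$. Paths of equal duration are compared in the supremum norm. A *$K$-path* is a $K$-Lipschitz path, and a *$K$-loop* is one that starts and ends at $x_0$. A constant loop is written $o$. Below, $K$ and $K'$ denote constants that depend only on $X$, $x_0$ and earlier constants. They never depend on durations.

**Lemma 3 (Bounded Width).** *For every $K$ there is $K'$ such that every $K$-loop $\ell$ has a contraction $(\ell_\theta)_{\theta\in[0,1]}$ through $K'$-loops of the same duration, with $\ell_0=o$, $\ell_1=\ell$ and $\|\ell_\theta-\ell_{\theta'}\|\le K'|\theta-\theta'|$.*

*Proof.* The polyhedron $X$ is a Lipschitz retract of a neighborhood. For any $L$, the $L$-Lipschitz maps from the boundary of the unit square to $X$ form a compact family. Each extends continuously to the square, and smoothing and retracting gives a nearby Lipschitz map. So finitely many Lipschitz maps of the square approximate the whole family on the boundary. A retracted straight-line homotopy on a collar corrects the boundary values. Thus all maps in the family have extensions with one common Lipschitz constant.

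Now map $[0,D]\times[0,1]$ to $X$ as follows. Use $\ell$ on the top and $x_0$ on the other three sides. On each inner segment $\{j\}\times[0,1]$ with $j\in\mathbb N$, use a path from $x_0$ to $\ell(j)$ with a Lipschitz constant depending only on $X$. Fill each unit square by the first paragraph. ∎

A *test* is a 1-Lipschitz real function on all paths of a given duration. All random objects below take finitely many values. For random paths $P,Q$ of the same duration, write

$$P\simeq_{a,b}Q\quad\text{iff}\quad\mathbb E\max\big(0,\,|g(P)-g(Q)|-a\big)\le b\ \text{ for every test }g .$$

Three properties are immediate:

- If always $\|P-Q\|\le a$, then $P\simeq_{a,0}Q$.
- Along a chain of such relations, both indices add.
- The relation is preserved by adding a common prefix and suffix that are jointly independent of $(P,Q)$ and have fixed total duration. To see this, condition on them.

**Lemma 4 (Decoys).** *For every $K$ there is $K'$ with the following property. Let $\ell$ be a random $K$-loop of duration $D$, and let $T\ge1$ be an integer. There is a random pair $(E,V)$ of $K'$-loops, independent of $\ell$ and of total duration $(T-1)D$, such that $E\ell V\simeq_{0,\,3K'/T}EoV$.*

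*Proof.* Fix a contraction from Lemma 3 for each value of $\ell$. Choose the following independently: copies $\ell^1,\dots,\ell^T$ of $\ell$, uniform numbers $\theta_1,\dots,\theta_T\in\{1/T,\dots,1\}$, and a uniform index $t\in\{1,\dots,T\}$. Put

$$E=\ell^1_{\theta_1}\cdots\ell^{t-1}_{\theta_{t-1}},\qquad V=\ell^{t+1}_{\theta_{t+1}}\cdots\ell^T_{\theta_T}.$$

Then $(E,\ell,V)$ has the same distribution as $(E,\ell^t,V)$.

Fix a test $g$ and the values of the copies. The function $\varphi(\theta)=g(\ell^1_{\theta_1}\cdots\ell^T_{\theta_T})$ is $K'$-Lipschitz on $[0,1]^T$ in the maximum norm. By Rademacher's theorem, $\sum_t|\partial_t\varphi|\le K'$ almost everywhere.

Let $\Delta_t(\theta)$ be the absolute difference between the values of $\varphi$ with $\theta_t$ set to $1$ and to $0$. Integrating along coordinate lines gives $\sum_t\int\Delta_t\le K'$. Rounding $\theta$ up to the grid changes each $\Delta_t$ by at most $2K'/T$. So the expectation of $\Delta_t(\theta)$ over $t$ and the grid is at most $3K'/T$. ∎

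**Lemma 5 (Random Combing).** *There is $K$ with the following property. For every finite $Z\subseteq X$ and every integer $T\ge1$, there is a random family $(p(z))_{z\in Z}$ of $K$-paths from $x_0$ to $z$, of a fixed common duration at most $(3T)^d$, such that*

$$p(z)\simeq_{K|z-z'|,\ K|Z|/T}p(z')\qquad\text{for all }z,z'\in Z.\tag{7}$$

*Proof.* **Charts.** Subdivide $X$ barycentrically and color each vertex by the dimension of the simplex it comes from. Let $\lambda_j(x)$ be the barycentric weight of color $j$ at $x$. Where it is positive, it belongs to a unique vertex $c_j(x)$, which is locally constant.

Let $s_j(x)$ and $r_j(x)$ be the numbers $3(d+1)\lambda_j(x)-1$ and $3(d+1)\lambda_j(x)-2$, truncated to $[0,1]$. These functions are Lipschitz, and $\max_jr_j(x)=1$ for every $x$.

On the compact set where $3(d+1)\lambda_j\ge1$, define a path $q_j(x)$ of duration 1. It follows a fixed Lipschitz path from $x_0$ to $c_j(x)$ in the first half, and the segment to $x$ in the second half. Put

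$$u_j(x)(\tau)=q_j(x)\big(1-s_j(x)(1-\tau)\big),$$

and let $u_j(x)$ be constantly $x$ wherever $s_j(x)=0$. Then $u_j(x)$ is a $K$-path ending at $x$, and $x\mapsto u_j(x)$ is Lipschitz on all of $X$. Its starting point $w_j(x)$ equals $x_0$ whenever $r_j(x)>0$.

**Induction.** Let $Z_j=\{z\in Z:r_i(z)=1\text{ for some }i\le j\}$, so that $Z_d=Z$. Families $p_j$ on $Z_j$ satisfying (7), of duration $D_j$, are constructed by induction. The constant $K$ grows in each of the $d$ steps. Start with $p_0=u_0$ and $D_0=1$.

Given $p_{j-1}$, let $Z'=\{z\in Z_{j-1}:r_j(z)>0\}$. For $z\in Z'$, the path $\ell(z)=p_{j-1}(z)\,\bar u_j(z)$ is a $K$-loop. Apply Lemma 4 to $\ell(\zeta)$ for an independent uniform $\zeta\in Z'$. If $Z'$ is empty, apply it to the constant loop of duration $D_{j-1}+1$. Take $(E,V)$ independent of $(p_{j-1},\zeta)$. Conditioning on $\zeta=z$ gives

$$E\,\ell(z)\,V\simeq_{0,\ 3K'|Z|/T}E\,o\,V\qquad\text{for each }z\in Z'.\tag{8}$$

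Fix a contraction $V_\theta$ for each value of $V$, and put

$$V^z=V_{r_j(z)}+\big(w_j(z)-x_0\big).$$

This is $V_{r_j(z)}$ if $r_j(z)>0$, and the constant path at $w_j(z)$ otherwise. So it is a closed path in $X$ at $w_j(z)$, and it is Lipschitz in $z$ with a constant independent of $T$ and $Z$. Define

$$p_j(z)=\begin{cases}E\;p_{j-1}(z)\;\bar u_j(z)\;V^z\;u_j(z)&\text{if }z\in Z_{j-1},\\ E\;o\;V\;u_j(z)&\text{if }z\in Z_j\setminus Z_{j-1}.\end{cases}$$

The duration is $D_j=T(D_{j-1}+1)+1\le3TD_{j-1}$. There are three cases for (7).

- *Both points lie in $Z_{j-1}$.* Replace $p_{j-1}(z)$ by $p_{j-1}(z')$, using the induction hypothesis and the independence of $(E,V)$. Then replace the remaining factors, which are Lipschitz in $z$.
- *Neither point lies in $Z_{j-1}$.* Only the Lipschitz factor $u_j$ differs.
- *$z\in Z_{j-1}$ and $z'\notin Z_{j-1}$.* Then $r_j(z')=1$. If $r_j(z)=0$, then $|z-z'|$ is bounded below and (7) follows because $X$ is bounded. Otherwise $z\in Z'$, and $p_j(z)=E\,\ell(z)\,V_{r_j(z)}\,u_j(z)$ is within $K|z-z'|$ of $E\,\ell(z)\,V\,u_j(z')$. Now (8) applies. ∎

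*Proof of Theorem 2.* Round $\sigma$ to accuracy $\varepsilon/2$, with $|B_i|=O(\varepsilon^{-m})$. Take $K$ from Lemma 5 and put

$$\eta=\min\big(\varepsilon/(3K+3),\,v/2\big).$$

Let $Z$ be a maximal $\eta$-separated subset of $X$. Then $|Z|=O(\eta^{-d})$, and there are $O(|Z|)$ pairs in $Z$ at distance at most $3\eta$.

Take the family $p$ of Lemma 5, for a number $T$ chosen below. Sample paths at the multiples of $1/M$, where $M=\lceil2K/v\rceil$. The samples $h(z)$ of $p(z)$ form a trajectory of $N\le M(3T)^d$ rounds with steps at most $v/2$.

For each value $b$ that $\sigma_i'$ takes on $X^N$, let $g_{i,b}$ be the test that measures the supremum distance from the samples of a path to $\{h\in X^N:\sigma_i'(h)=b\}$. For $|z-z'|\le3\eta$, (7) and Markov's inequality show that

$$|g_{i,b}(p(z))-g_{i,b}(p(z'))|\le(3K+1)\eta\tag{9}$$

fails with probability at most $K|Z|/(T\eta)$. The sum over all these tests and pairs is $O(\varepsilon^{-(2d+m+1)}/T)$. So for some $T=O(\varepsilon^{-(2d+m+1)})$, there is an outcome satisfying all instances of (9). Fix it. Then $N=O(\varepsilon^{-c})$, so $\sigma$ is $\varepsilon$-safe for $N$ rounds if $C$ is large enough.

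Let $z(y)\in Z$ be a point nearest to $y$, and put $\kappa_i(y)=\sigma_i'(h(z(y)))$. Suppose $|y_i-x|\le\eta$ and $|a_i-\kappa_i(y_i)|\le\eta$ for all $i$. Then $|z(y_i)-z(x)|\le3\eta$, and $g_{i,\kappa_i(y_i)}$ vanishes at $p(z(y_i))$. By (9), there is $h_i\in X^N$ within $(3K+2)\eta$ of $h(z(x))$ with $\sigma_i'(h_i)=\kappa_i(y_i)$.

Replace the last state of $h(z(x))$ by $x$. The resulting trajectory has steps at most $v$ and is within $\varepsilon$ of every $h_i$. Also $|a_i-\sigma_i(h_i)|\le\eta+\varepsilon/2\le\varepsilon$. Hence $(x,a)\in G$. So $\kappa$ is $\eta$-safe, and $\eta\ge\varepsilon/C$ for large $C$. ∎

### A.5 Proof of Proposition 1

*Lower bound.* The rotation taking $x$ to $y$ along the shortest arc is a Lipschitz function of $(x,y)$ on pairs at distance at most 2. Fix a unit vector $e\perp x_0$. Each drone applies to $e$ the successive rotations along its own observations, starting from $x_0$. The first plays the result and the second its negative.

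Since rotations are isometries, the errors add. After $t$ rounds, each result is within $O(\varepsilon t)$ of the one for the true trajectory, which gives separation 2. So the strategy is $\varepsilon$-safe for $\Omega(1/\varepsilon)$ rounds.

*Upper bound.* Fix an integer $D$ and a Lipschitz map $L:[0,1]\times[0,D]\to S^2$ of degree one that sends the boundary to $x_0$ and is $v$-Lipschitz in its second argument. Extend $L$ periodically in that argument.

Let $\sigma$ be $\varepsilon$-safe for $ND$ rounds, and round $\sigma_1$ to accuracy $1/16$. For a trajectory $h$ of $ND$ rounds, define a tangent vector at its last state by

$$F(h)=\sum_{b\in B_1}\max\big(0,\ 1-\operatorname{dist}(h,\{h':\sigma_1'(h')=b\})/\varepsilon\big)\,b^\perp .$$

Every $b$ of positive weight satisfies $\langle b^\perp,\sigma_2(h)^\perp\rangle<-1/16$, and some weight is 1. So $|F(h)|\ge1/16$. Moreover, $F$ is $O(1/\varepsilon)$-Lipschitz in the supremum distance.

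Let $h(\theta,s)$ be the trajectory $t\mapsto L(\theta,\min(t,s))$. Then $F(h(\theta,s))$ is a nonvanishing tangent field along $L$ on $[0,1]\times[0,ND]$. It is constant on the sides $\theta=0$, $\theta=1$ and $s=0$. On this rectangle $L$ has degree $N$, and the tangent bundle of $S^2$ has Euler number 2. So along the fourth side the field winds $\pm2N$ times around the origin.

That curve has length at least $4\pi N/16$. Its length is also $O(1/\varepsilon)$, because $\theta\mapsto h(\theta,ND)$ has a Lipschitz constant independent of $N$. Hence $N=O(1/\varepsilon)$. ∎

### A.6 Proof of Corollary 1

(a) Extend the play by a bounded number of rounds so that the state returns to $x_0$, and fix this prefix. If no continuation contains a message, each player's later actions depend only on her later observations. They form an $\varepsilon$-safe strategy, so Theorem 1(a) and Lemma 1 give a contract. If the fundamental group is finite, the same argument with Theorem 2 needs only continuations of $C\varepsilon^{-c}$ rounds.

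(b) By compactness, there are $\delta>0$ and a fine barycentric subdivision with the following property. Every vertex $c$ has a joint action $a^c$ that is safe on the star of $c$, even with errors $\delta$.

With $\lambda_j$ and $c_j$ as in Lemma 5, the first player broadcasts a color $j$ such that $\lambda_j(y_1)\ge1/(d+1)$. For small $\varepsilon$, the true state and all observations lie in the open star of $c=c_j(y_1)$. So every player finds $c_j(y_i)=c$ and plays her part of $a^c$. ∎

### A.7 Proofs of Theorems 3 and 4

*Theorem 3.* A valid premise says that applying the table to the current observation is $\varepsilon$-safe. This proves soundness.

Conversely, let the game be robustly winnable. A compact semialgebraic set can be triangulated, so $X$ has a metric that makes it a state space. By compactness, this metric is uniformly equivalent to the Euclidean one. The game therefore stays robustly winnable in the new metric, for some positive step bound. Since $\tilde X=X$, Theorem 1(a) gives a rule $\kappa$ on $X$ that is $\eta$-safe in the Euclidean metric for some rational $\eta>0$.

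Points with algebraic coordinates are dense in $X$ and in each $A_i$. Choose a finite $\eta/2$-net of such states $z$, and for each of them algebraic actions within $\eta/2$ of the $\kappa_i(z)$. By the triangle inequality, this table makes the premise valid for $\varepsilon=\eta/2$.

Relative completeness now follows from that of dGL [20]. For first-order $P$, enumerate the instances of coop and decide their premises. ∎

*Theorem 4.* There is a finitely presented group with undecidable word problem [2]. Hence there is a finite two-dimensional simplicial complex $\Sigma$ in which contractibility of edge loops is undecidable. Following Dowker's relation [9], let $A_1$ be its vertices and $A_2$ its simplices, both coded by integers.

Given an edge loop $u_0,\dots,u_k=u_0$ with $k\ge3$, divide the boundary of the square into consecutive closed arcs $I_1,\dots,I_k$ with rational endpoints. Let

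$$P(x,a_1,a_2)\ \equiv\ a_1\in a_2\ \land\ \bigwedge_j\big(x\in I_j\to a_1\in\{u_{j-1},u_j\}\big).$$

This goal is expressible in linear real arithmetic and satisfies (2).

If the game is robustly winnable, it has a contract by Theorem 1. The support of $\mu_1(x)$ lies in every simplex in the support of $\mu_2(x)$. So $\mu_1$ is a continuous map from the square to $\Sigma$. It sends $I_j$ into the edge $u_{j-1}u_j$. Its boundary values are therefore linearly homotopic to the given loop, which is thus contractible.

Conversely, if the loop is contractible, extend it to a continuous map $f$ from the square to $\Sigma$, with $I_j$ mapped to the edge $u_{j-1}u_j$. The first player chooses a vertex of weight at least $1/3$ at $f(y_1)$. The second chooses the smallest simplex containing $f(y_2)$. For small $\varepsilon<1$, the chosen vertex has positive weight at both $f(y_2)$ and $f(x)$, so $P$ holds. Thus the game is robustly winnable iff the loop is contractible. ∎
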